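# Worst-Case Iteration Complexity of the Cutting-Plane Method for Distributionally Robust QCQPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Brock, Zhang, Mulvaney Kemp, Lavaei and Sojoudi proposed a cutting-plane algorithm for quadratically constrained quadratic programs (QCQPs) with $m$ stochastic constraints, in which every weighted average of the constraints must hold for all but $j$ of $S$ samples. They left its convergence open. We prove that the algorithm terminates, provided that its semidefinite subproblems attain their optima. If ties between most violated cuts are broken at an extreme point, for example lexicographically, it takes at most $\binom{m+j}{m-1}-m+1$ iterations. For $m\ge2$, $j\ge1$ and $S\ge mj$, we construct an instance that takes exactly this many iterations under every tie-breaking rule. The same instance attains the maximum possible number of facets, $\binom{m+j}{m-1}$, of the underlying quantile set. For $S\ge2j$, we determine the logarithm of the worst-case count up to absolute constant factors. In particular, $2m-2$ samples can force $2^{m-1}$ iterations, along which the objective value rises from zero in equal steps.**

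## I. Introduction

Many decision problems under uncertainty, such as optimal power flow with random demand, lead to a QCQP with a random right-hand side:

$$\min_{x\in\mathbb R^n} x^TM_0x\quad\text{s.t. } x^TM_ix\ge\xi_i,\quad\forall i\in[m]. \tag{1}$$

Here the matrices $M_i$ are symmetric, $[m]:=\{1,\dots,m\}$, and $\xi\in\mathbb R^m$ is known only through samples $\xi^1,\dots,\xi^S$.

Brock et al. [1] combined the semidefinite programming (SDP) relaxation of (1) with distributionally robust optimization and arrived at the following formulation. Let $\Delta:=\{\nu\in\mathbb R^m_+\mid \mathbf 1^T\nu=1\}$ be the set of weight vectors. Fix $k\in[S]$, put $j:=S-k$, and let $\gamma(\nu)$ be the $k$-th smallest of $\nu^T\xi^1,\dots,\nu^T\xi^S$. Define

$$Q:=\{y\in\mathbb R^m\mid \nu^Ty\ge\gamma(\nu),\ \forall\nu\in\Delta\}.$$

With $y(X):=(\langle M_i,X\rangle)_{i\in[m]}$, the problem is

$$\min_{X\succeq0}\ \langle M_0,X\rangle\quad\text{s.t. } y(X)\in Q. \tag{2}$$

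Thus each weighted average of the constraints may fail on at most $j$ samples.

Problem (2) is solved in [1] by the algorithm below, which we state without an iteration cap. The vectors $e_i$ are the unit vectors, and problem (3) is the one solved by the mixed-integer program (MIP) of [1].

> **Algorithm 1** (from [1]). Set $\mathcal S_1:=\{e_1,\dots,e_m\}$. For $t=1,2,\dots$:
>
> 1. *Master problem.* Find a minimizer $X_t$ of $\langle M_0,X\rangle$ subject to $X\succeq0$ and $\nu^Ty(X)\ge\gamma(\nu)$ for all $\nu\in\mathcal S_t$. Put $y^t:=y(X_t)$.
> 2. *Separation problem.* For $y=y^t$, find a maximizer $\nu^t$ in
> $$\tau(y):=\max_{\nu\in\Delta}\ \big[\gamma(\nu)-\nu^Ty\big]. \tag{3}$$
> 3. If $\tau(y^t)\le0$, return $X_t$, which solves (2). Otherwise, set $\mathcal S_{t+1}:=\mathcal S_t\cup\{\nu^t\}$.

We make one standing assumption, which is needed for the algorithm to be defined.

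**Assumption 1.** *Every master problem encountered has an optimal solution.*

Algorithm 1 stopped within 100 iterations in all experiments of [1], and its convergence analysis was left as an open question. Since each iteration solves an SDP and an MIP, it matters how small a bound on the number of iterations can be.

This work finds the best possible bound when $S\ge mj$. Call a tie-breaking rule for (3) *extreme* if it returns an extreme point of the convex hull of the maximizers. Choosing the lexicographically smallest maximizer is such a rule. Let $W(m,S,j)$ be the largest number of iterations over all $n$, matrices, samples, master solutions and extreme rules. For $m\ge2$ and $j\ge1$, we prove that

$$W(m,S,j)\le\binom{m+j}{m-1}-m+1,\qquad\text{with equality if } S\ge mj. \tag{4}$$

The bound does not involve $n$ and depends on the sample size only through $j$. Without an extreme rule it can fail, but the algorithm still terminates. In the wider range $S\ge2j$, that is, for every quantile level $k/S\ge1/2$, we prove that

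$$\log W(m,S,j)=\Theta\big(a\log(1+b/a)\big),\qquad a:=\min\{m-1,j\},\quad b:=\max\{m-1,j\}, \tag{5}$$

with absolute constants. The instances behind these lower bounds satisfy all the assumptions of [1].

Algorithm 1 is a form of Kelley's method [2]. General bounds for such methods depend on an accuracy parameter [3]. The classical exponential example [4, Section 3.3] uses a non-polyhedral function and an unfavorable choice among master solutions. In our examples, polynomially many samples generate all the cuts, and every cut is forced.

The set $Q$ is the empirical cone quantile of Hamel and Kostner [5] for the cone $\mathbb R^m_+$. It is also a case of the quantile closure studied by Xie and Ahmed [6]. It is known to be a polyhedron [6], [7], but we are not aware of an earlier sharp bound on its number of facets. The closest results concern Tukey depth regions, where the weights may have either sign. Liu, Mosler and Mozharovskyi [8] bound their number of facets in terms of the full sample size, and Agarwal, Sharir and Welzl [9] give an example of quadratic complexity in $\mathbb R^3$.

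Our upper bound uses the skew set-pair inequality [10], [11]. Alon and Kalai [12] used it to count faces of polytopes, and Clarkson [13] proved a related binomial bound for local minima of levels in arrangements. Our examples place samples on lines, as in [9], and separate scales in the manner of Klee and Minty [14].

Section II bounds the number of facets of $Q$ and the number of iterations. Section III constructs the examples and proves (4) and (5). Section IV concludes.

## II. Facets and Finite Convergence

In this section the samples are arbitrary, and no general position is assumed. We begin with the known polyhedrality of $Q$, in the form that we need.

**Lemma 1.** *For $J\subseteq[S]$, let $P_J:=\operatorname{conv}\{\xi^s\mid s\in J\}+\mathbb R^m_+$. Then*

$$Q=\bigcap\nolimits_{|J|=j+1}P_J$$

*is a full-dimensional polyhedron. Each facet has the form $\{y\in Q\mid\nu^Ty=\gamma(\nu)\}$ for a unique $\nu\in\Delta$, called its normal.*

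*Proof.* Since $\gamma(\nu)$ is the $(j+1)$-th largest sample value,

$$\gamma(\nu)=\max_{|J|=j+1}\ \min_{s\in J}\ \nu^T\xi^s.$$

By separation, $y\in P_J$ if and only if $\nu^Ty\ge\min_{s\in J}\nu^T\xi^s$ for all $\nu\in\Delta$. This gives the intersection formula. The intersection contains a translate of $\mathbb R^m_+$, so it is full-dimensional.

A facet of $Q$ lies in a facet hyperplane of some $P_J$, which has the form $\nu^Ty=\min_{s\in J}\nu^T\xi^s$ with $\nu\in\Delta$. On this facet,

$$\gamma(\nu)\le\nu^Ty=\min_{s\in J}\nu^T\xi^s\le\gamma(\nu).\qquad\square$$

The next lemma identifies the cut that Algorithm 1 selects. For a nonzero $w\ge0$, the *normalized violation* of an inequality $w^Ty\ge\theta$ at $y$ is $(\theta-w^Ty)/\mathbf 1^Tw$.

**Lemma 2.** *Let $y\in\mathbb R^m$ and $\bar y:=y+\tau(y)\mathbf 1$.*

*(a) We have $\bar y\in Q$, and the maximizers in (3) are the $\nu\in\Delta$ with $\nu^T\bar y=\gamma(\nu)$. An extreme rule returns a facet normal.*

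*(b) Suppose that $Q$ is described by finitely many inequalities $w^Ty\ge\theta$ with nonzero $w\ge0$, and exactly one of them has the largest normalized violation at $y$. Then (3) has a unique maximizer, and its cut is that inequality up to scaling.*

*Proof.* By definition, $\tau(y)$ is the least $\tau$ such that $y+\tau\mathbf 1\in Q$. The first sentence of (a) follows.

If $\nu$ is a maximizer, then $\bar y$ minimizes $\nu^T(\cdot)$ over $Q$. Hence $\nu$ is a nonnegative combination of the normals of the facets through $\bar y$. The combination is convex because all these vectors lie in $\Delta$. These normals are themselves maximizers by Lemma 1, which proves (a).

For (b), let $\sigma$ be the largest normalized violation. Then $y+\sigma\mathbf 1$ lies in $Q$ and makes exactly one of the inequalities tight. Therefore $\sigma=\tau(y)$, and exactly one facet passes through $\bar y$. By the previous paragraph, its normal is the only maximizer. □

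We now attach two sets of samples to each $\nu\in\Delta$. Let

$$A(\nu):=\{s\in[S]\mid\nu^T\xi^s>\gamma(\nu)\},$$

so that $|A(\nu)|\le j$. At least $j+1$ samples satisfy $\nu^T\xi^s\ge\gamma(\nu)$. We may therefore fix a set $O(\nu)$ of indices with $\nu^T\xi^s=\gamma(\nu)$ such that

$$|A(\nu)|+|O(\nu)|=j+1. \tag{6}$$

For $I\subseteq[m]$, we write $y_I$ for the restriction of $y$ to the coordinates in $I$.

**Lemma 3.** *Suppose that $\nu\in\Delta$ has support $I$, and that $g\in Q$ satisfies $\nu^Tg=\gamma(\nu)$. Then $g_I\in\operatorname{conv}\{\xi^s_I\mid s\in O(\nu)\}$.*

*Proof.* Apply Lemma 1 with $J=A(\nu)\cup O(\nu)$ to write $g=\sum_{s\in J}\lambda_s\xi^s+v$, where the $\lambda_s$ are convex coefficients and $v\ge0$. The equality $\nu^Tg=\gamma(\nu)$ forces $\lambda_s=0$ for $s\in A(\nu)$ and $v_I=0$. □

We use the following published result.

**Lemma 4** (Frankl [10], Kalai [11])**.** *Let $(A_t,B_t)$, $t\in[N]$, be pairs of finite sets with $|A_t|\le p$, $|B_t|\le q$ and $A_t\cap B_t=\emptyset$. If $A_{t'}\cap B_t\ne\emptyset$ whenever $t'<t$, then $N\le\binom{p+q}{q}$.*

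We can now count the facets.

**Theorem 5.** *For every $I\subseteq[m]$ with $|I|=d\ge1$, at most $\binom{j}{d-1}$ facet normals of $Q$ have support $I$. Hence $Q$ has at most $\binom{m+j}{m-1}$ facets.*

*Proof.* The case $d=1$ is immediate, so let $d\ge2$. Let $\mathcal F$ be the finite set of facet normals with support $I$. Choose $c\in\mathbb R^I$ such that the numbers $c^T\nu_I$, $\nu\in\mathcal F$, are distinct.

Fix $\nu\in\mathcal F$, and let

$$H:=\{v\in\mathbb R^I\mid\nu_I^Tv=\gamma(\nu)\},$$

an affine space of dimension $d-1$. The map $y\mapsto y_I$ sends the hyperplane of the facet onto $H$, so the image of the facet has nonempty interior in $H$. By Lemma 3, this image lies in $\operatorname{conv}\{\xi^s_I\mid s\in O(\nu)\}$. It follows that $|O(\nu)|\ge d$, and (6) gives

$$|A(\nu)|\le j+1-d.$$

In particular, $\mathcal F$ is empty if $d>j+1$.

Choose a point $g$ of the facet such that $g_I$ is interior to this convex hull, relative to $H$. The vectors $\xi^s_I-g_I$, $s\in O(\nu)$, then generate the whole subspace $\{v\mid\nu_I^Tv=0\}$ as a cone. This subspace has dimension $d-1$ and contains $c-(c^T\nu_I)\mathbf 1$. By Carathéodory's theorem for cones, there is a set $B(\nu)\subseteq O(\nu)$ with $|B(\nu)|\le d-1$ such that

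$$c-(c^T\nu_I)\mathbf 1=\sum\nolimits_{s\in B(\nu)}\lambda_s(\xi^s_I-g_I),\qquad\lambda_s\ge0. \tag{7}$$

By construction, $A(\nu)\cap B(\nu)=\emptyset$.

Now let $\mu\in\mathcal F$ satisfy $c^T\mu_I>c^T\nu_I$. Taking the inner product of (7) with $\mu_I$ gives

$$0<\sum\nolimits_{s\in B(\nu)}\lambda_s\,\mu^T(\xi^s-g).$$

Since $g\in Q$, some $s\in B(\nu)$ satisfies $\mu^T\xi^s>\mu^Tg\ge\gamma(\mu)$. Thus $A(\mu)\cap B(\nu)\ne\emptyset$.

List $\mathcal F$ in decreasing order of $c^T\nu_I$. Lemma 4, with $p=j+1-d$ and $q=d-1$, yields $|\mathcal F|\le\binom j{d-1}$. Finally, Vandermonde's identity gives

$$\sum_{d=1}^m\binom md\binom j{d-1}=\binom{m+j}{m-1}.\qquad\square$$

The convergence of Algorithm 1 follows from the same tools.

**Theorem 6.** *With an extreme rule, Algorithm 1 stops within $\binom{m+j}{m-1}-m+1$ iterations. With an arbitrary choice of maximizers in (3), it stops within $2^m\binom{m+j}{m}$ iterations.*

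*Proof.* A violated cut does not belong to $\mathcal S_t$. Hence the added weight vectors are distinct, and each has at least two nonzero entries. Under an extreme rule they are facet normals by Lemma 2. By Theorem 5, there are at most $\binom{m+j}{m-1}-m$ of them, which proves the first claim.

For an arbitrary rule, fix $I$ with $|I|=d\ge2$ and consider the iterations $t$ that add a vector $\nu^t$ with support $I$. Put $\bar y^t:=y^t+\tau(y^t)\mathbf 1$. By Lemmas 2 and 3 and Carathéodory's theorem in a hyperplane of $\mathbb R^I$, there is a set $B_t\subseteq O(\nu^t)$ with

$$|B_t|\le d,\qquad \bar y^t_I\in\operatorname{conv}\{\xi^s_I\mid s\in B_t\}.$$

If $t'<t$ is another such iteration, then $y^t$ satisfies the cut of $\nu^{t'}$. Since $\tau(y^t)>0$, we get $(\nu^{t'})^T\bar y^t>\gamma(\nu^{t'})$, and so $A(\nu^{t'})\cap B_t\ne\emptyset$. By Lemma 4, there are at most $\binom{j+d}{d}\le\binom{m+j}{m}$ such iterations. Summing over the fewer than $2^m$ supports and adding the last iteration proves the second claim. □

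The first bound does need a condition on ties. Take $n=m$, $M_0=0$, $M_i=e_ie_i^T$, $j=1$ and the two samples $e_1$ and $\mathbf 1-e_1$. Then $\gamma(\nu)=\min\{\nu_1,1-\nu_1\}$. Go through the nonempty sets $G\subseteq\{2,\dots,m\}$ in order of nonincreasing size, and choose

$$y=m\sum\nolimits_{i\ge2,\ i\notin G}e_i,\qquad \nu=\frac{e_1}{2}+\frac1{2|G|}\sum\nolimits_{i\in G}e_i.$$

Each $y$ satisfies the earlier cuts, and $\nu$ attains the largest possible violation, $1/2$. This run has at least $2^{m-1}$ iterations, whereas an extreme rule needs at most $\binom m2+1$.

## III. Worst-Case Examples

In this section $m\ge2$ and $j\ge1$. We give two families of instances. In both,

$$n=m,\qquad M_i=e_ie_i^T\ \ (i\in[m]),\qquad M_0=\operatorname{diag}(c),\quad c>0.$$

These instances satisfy the assumptions of [1]. Problems (1) and (2) are feasible with finite values. Their relaxations are tight, since one may take $x_i=\sqrt{X_{ii}}$. Large multiples of the identity are strictly feasible, and the dual feasible set is the compact box $\prod_i[0,c_i]$.

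Each master problem is the linear program that minimizes $c^Ty$ over $y\ge0$ subject to the current cuts, so Assumption 1 holds as well. The samples will be nonnegative, with at most $j$ of them nonzero in any coordinate. Hence $\gamma\ge0$ and $\gamma(e_i)=0$, and the initial cuts say that $y\ge0$. We extend $\gamma$ to $\mathbb R^m_+$ by positive homogeneity.

**The first family.** Choose integers $h_1,\dots,h_m\in\{0,\dots,j\}$ such that

$$j<\sum\nolimits_ih_i\le S,\qquad\text{and}\qquad h_p=j\ \text{ whenever }\ h_p+\dots+h_m>j. \tag{8}$$

The main case is $h_1=\dots=h_m=j$. Define

$$L:=4m,\qquad b_0:=0,\qquad b_q:=L^q\ \ (q\ge1),\qquad u_i:=L^{(j+1)(m-i)}.$$

The samples are the points $e_i/(u_ib_q)$ for $i\in[m]$ and $1\le q\le h_i$, together with $S-\sum_ih_i$ zero vectors. The costs are $c_i:=u_i^2$. Every entry has $O(mj\log m)$ bits.

We work in the variables $z_i:=u_iy_i$, in which the objective is $u^Tz$. Let

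$$T:=\Big\{\alpha\in\mathbb Z^m\ \Big|\ 0\le\alpha_i\le h_i,\ \sum\nolimits_i\alpha_i=j+1\Big\},\qquad f_\alpha(z):=\sum\nolimits_ib_{\alpha_i}z_i.$$

**Lemma 7.** *The set $Q$ is described by $z\ge0$ and $f_\alpha(z)\ge1$ for all $\alpha\in T$.*

*Proof.* For $\alpha\in T$, put $w:=(u_ib_{\alpha_i})_{i\in[m]}$, so that $w^Ty=f_\alpha(z)$. The $j+1$ samples $e_i/(u_ib_q)$ with $q\le\alpha_i$ satisfy $w^T\xi\ge1$. Hence $\gamma(w)\ge1$, and all the stated inequalities hold on $Q$.

Conversely, suppose that $y$ satisfies them, and let $\nu\ge0$. If $\gamma(\nu)=0$, then $\nu^Ty\ge\gamma(\nu)$. Otherwise, scale $\nu$ so that $\gamma(\nu)=1$ and pick $j+1$ samples with $\nu^T\xi\ge1$. Let $\alpha_i$ of them lie on axis $i$. Then $\alpha\in T$. If $\alpha_i>0$, one of the chosen samples on axis $i$ has index $q\ge\alpha_i$, so $\nu_i\ge u_ib_{\alpha_i}$. Therefore $\nu^Ty\ge f_\alpha(z)\ge1$. □

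Let $p(\alpha)$ be the first index at which $\alpha$ is nonzero. We say that $\beta$ *precedes* $\alpha$ if $p(\beta)>p(\alpha)$, or if $p(\beta)=p(\alpha)=p$ and $(\beta_{p+1},\dots,\beta_m)$ is lexicographically larger than $(\alpha_{p+1},\dots,\alpha_m)$. This is a total order on $T$. The next lemma shows that the algorithm follows it without skipping a cut.

**Lemma 8.** *Let $\alpha\in T$, and suppose that the cuts added so far are exactly $f_\beta\ge1$ for the $\beta$ that precede $\alpha$. Then the master problem has a unique optimal $z$. At this point, (3) has a positive value and a unique maximizer, whose cut is $f_\alpha\ge1$.*

*Proof.* Put $p:=p(\alpha)$ and $K:=\{l>p\mid\alpha_l<h_l\}$. Starting from $\rho_0:=1$, define for $l=1,\dots,m$

$$z_l:=\begin{cases}\rho_{l-1}/b_{\alpha_l+1},&l\in K,\\0,&l\notin K,\end{cases}\qquad\quad\rho_l:=\rho_{l-1}-b_{\alpha_l}z_l.$$

By induction, $0\le b_{\alpha_l}z_l\le1/L$. Writing $\rho:=\rho_m$, we obtain

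$$1\ge\rho_l\ge\rho\ge3/4,\qquad 1-f_\alpha(z)=\rho.$$

We first compare an arbitrary $\beta\in T$ with $\alpha$. Let

$$U:=\sum\nolimits_{l>p}(\beta_l-\alpha_l)_+,\qquad V:=\sum\nolimits_{l>p}(\alpha_l-\beta_l)_+.$$

Entries with index at most $p$ do not affect $f_\beta(z)$. If $l>p$ and $\beta_l>\alpha_l$, then $l\in K$, and raising entry $l$ of $\alpha$ by one increases $f_\alpha(z)$ by

$$(b_{\alpha_l+1}-b_{\alpha_l})z_l=\rho_l\ge\rho.$$

Each further unit increases it by at least as much, because the increments of $(b_q)$ are nondecreasing. Lowering an entry by one unit decreases it by at most $b_{\alpha_l}z_l\le1/L$. Hence

$$1-f_\beta(z)\le\rho-\rho U+V/L. \tag{9}$$

Since $U-V=\alpha_p-\sum_{i\le p}\beta_i$ and $\rho>1/L$, it follows that

$$\sum\nolimits_{i\le p}\beta_i<\alpha_p\quad\Longrightarrow\quad f_\beta(z)\ge1. \tag{10}$$

*The point $z$ is feasible.* Let $\beta$ precede $\alpha$. If $p(\beta)>p$, then (10) applies. Otherwise, let $l>p$ be the first index after $p$ at which the two vectors differ. Then $\beta_l\ge\alpha_l+1$ and $l\in K$, so

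$$f_\beta(z)\ge\sum_{p<i<l}b_{\alpha_i}z_i+b_{\alpha_l+1}z_l=(1-\rho_{l-1})+\rho_{l-1}=1. \tag{11}$$

*The point $z$ is the unique optimum.* For $l\in K$, define

$$\alpha^l:=\Big(0,\dots,0,\ \alpha_p-1+\sum\nolimits_{i>l}\alpha_i,\ \alpha_{p+1},\dots,\alpha_{l-1},\ \alpha_l+1,\ 0,\dots,0\Big),$$

where the entry containing the sum is in position $p$. The entries add up to $j+1$ and entry $l$ is positive, so entry $p$ lies between $0$ and $j$. Since $h_p+\dots+h_m\ge\sum_i\alpha_i>j$, condition (8) gives $h_p=j$. Thus $\alpha^l\in T$. This vector precedes $\alpha$, whether or not its $p$-th entry vanishes, and the computation in (11) gives $f_{\alpha^l}(z)=1$.

We now have $m$ constraints of the master problem that are tight at $z$: the cuts $f_{\alpha^l}\ge1$ for $l\in K$, and $z_l\ge0$ for $l\notin K$. Their coefficient matrix $R$, with rows indexed by $l$, is lower triangular. Its entries lie in $[0,L^j]$, and its diagonal entries are at least $1$. The solution of $R^T\lambda=u$ satisfies

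$$R_{ll}\lambda_l=u_l-\sum\nolimits_{i>l}R_{il}\lambda_i.$$

Since $L^j\sum_{i>l}u_i\le2u_l/L<u_l$, backward induction gives $0<\lambda_l\le u_l$ for all $l$. Every feasible $z'$ therefore satisfies

$$u^T(z'-z)=\lambda^TR(z'-z)\ge0.$$

Equality requires $R(z'-z)=0$, that is, $z'=z$.

*The selected cut is $f_\alpha\ge1$.* In the original variables $y$, the coefficients of $f_\beta$ add up to $D(\beta):=\sum_iu_ib_{\beta_i}$. This is a sum of distinct powers of $L$, the largest exponent being

$$E(\beta):=(j+1)(m-p(\beta))+\beta_{p(\beta)}.$$

Hence $L^{E(\beta)}\le D(\beta)<2L^{E(\beta)}$. With $E:=E(\alpha)$, the normalized violation of $f_\alpha\ge1$ is

$$\rho/D(\alpha)>\tfrac38L^{-E}.$$

Let $\beta\ne\alpha$ be another violated cut. By (10), one of the following holds.

- We have $p(\beta)<p$, or $p(\beta)=p$ and $\beta_p>\alpha_p$. Then $E(\beta)\ge E+1$, while $1-f_\beta(z)\le1$.
- We have $p(\beta)=p$ and $\beta_p=\alpha_p$. Then $E(\beta)=E$ and $U=V\ge1$, so (9) gives $1-f_\beta(z)\le1/L$.

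In both cases, the normalized violation is at most $L^{-E-1}\le\frac18L^{-E}$. Lemmas 2(b) and 7 complete the proof. □

We can now prove (4).

**Theorem 9.** *On the first family, every run of Algorithm 1 takes exactly $|T|+1$ iterations. Consequently, if $m\ge2$, $j\ge1$ and $S\ge mj$, then*

$$W(m,S,j)=\binom{m+j}{m-1}-m+1,$$

*and the maximum number of facets of $Q$ is exactly $\binom{m+j}{m-1}$.*

*Proof.* By Lemma 8 and induction, the first $|T|$ iterations add the cuts of $T$ in order. By Lemma 7, the next master solution lies in $Q$, and the algorithm stops.

If $S\ge mj$, take $h_1=\dots=h_m=j$. Then $T$ consists of all nonnegative integer vectors with sum $j+1$, except the $m$ vectors $(j+1)e_i$. Hence $|T|=\binom{m+j}{m-1}-m$, which matches Theorem 6.

By Lemma 2, the added cuts define distinct facets. Each $e_i$ is a further facet normal, because the face of $Q$ that minimizes $y_i$ has the other $m-1$ unit vectors as recession directions. This matches Theorem 5. □

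**The second family.** The first family uses samples of very different magnitudes, and some of its cuts are violated only slightly. One might hope that a numerical tolerance, or a small sample size, removes the difficulty. The second family shows that neither does.

Suppose that $j\le m-1$ and $S\ge2j$. Write $m-1=a_1+\dots+a_j$ with positive integers $a_s$. Label the $m$ coordinates by $0$ and the pairs $(s,i)$ with $s\in[j]$ and $i\in[a_s]$. The samples are

$$\frac{e_0}{mq}\quad(q\in[j]),\qquad\qquad\sum_{i\in[a_s]}\frac{e_{s,i}}{i}\quad(s\in[j]),$$

together with $S-2j$ zero vectors. All nonzero entries lie in $[1/(mj),1]$. Define

$$N:=\prod_{s\in[j]}(a_s+1),\qquad w_s:=\prod_{l>s}(a_l+1),\qquad c_0:=mjN,\qquad c_{s,i}:=i\,w_s.$$

**Theorem 10.** *On the second family, every run of Algorithm 1 takes exactly $N$ iterations. The master value at iteration $t$ is $t-1$, and $\tau(y^t)\ge\frac1{m(j+1)}$ for all $t<N$.*

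*Proof.* Put $z_0:=y_0$ and $z_{s,i}:=i\,y_{s,i}$. The objective becomes $c_0z_0+\sum_{s,i}w_sz_{s,i}$.

Consider digit vectors $d\in\prod_s\{0,\dots,a_s\}$. The map $v(d):=\sum_sw_sd_s$ numbers them from $0$ to $N-1$ in lexicographic order. Let $K(d):=\{s\mid d_s<a_s\}$. When $K(d)\ne\emptyset$, that is, when $v(d)<N-1$, define

$$f_d(z):=m\big(j+1-|K(d)|\big)z_0+\sum\nolimits_{s\in K(d)}z_{s,d_s+1}.$$

We first check that $Q$ is described by $z\ge0$ and the inequalities $f_d\ge1$. The function $f_d$ is at least $1$ at $j+1-|K(d)|$ samples of the first kind and at $|K(d)|$ samples of the second kind. Hence $f_d\ge1$ holds on $Q$.

Conversely, suppose that $y$ satisfies these inequalities. As in Lemma 7, it suffices to consider $\nu\ge0$ with $\gamma(\nu)=1$. Pick $j+1$ samples with $\nu^T\xi\ge1$, and let $K\subseteq[j]$ index those of the second kind. Then $K\ne\emptyset$, and

$$\nu_0\ge m(j+1-|K|),\qquad\sum\nolimits_i\nu_{s,i}/i\ge1\quad(s\in K).$$

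It follows that

$$\nu^Ty\ge m(j+1-|K|)z_0+\sum\nolimits_{s\in K}\min_iz_{s,i}.$$

The right-hand side equals $f_d(z)$ for some $d$, so it is at least $1$. This proves the description.

Now fix $d$, and suppose that the cuts added so far are $f_{d'}\ge1$ for $v(d')<v(d)$. Let $z^d$ have entry $1$ at $(s,i)$ for $i\le d_s$, and zeros elsewhere. Its cost is $v(d)$, and

$$f_{d'}(z^d)=|\{s\mid d'_s<d_s\}|. \tag{12}$$

In particular, $z^d$ satisfies the current cuts.

To prove optimality, take any $(s,i)$ with $i\le d_s$. The digit vector $(d_1,\dots,d_{s-1},i-1,a_{s+1},\dots,a_j)$ comes before $d$. Its cut, together with $z_0\ge0$, implies

$$mj\,z_0+z_{s,i}+\sum\nolimits_{l<s,\ l\in K(d)}z_{l,d_l+1}\ge1. \tag{13}$$

Multiply (13) by $w_s$ and sum over all such $(s,i)$. The right-hand side is $v(d)$. On the left, $z_{s,i}$ has coefficient $w_s$ when $i\le d_s$. Every other variable has a coefficient strictly below its cost, because

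$$\sum\nolimits_{s>l}w_sd_s<w_l,\qquad mj\,v(d)<c_0.$$

Hence every feasible point costs at least $v(d)$. A point with exactly this cost vanishes outside the support of $z^d$, and (13) then forces it to equal $z^d$.

If $v(d)=N-1$, then $z^d$ lies in $Q$ and the algorithm stops. Otherwise, by (12), the violated cuts are those with $d'\ge d$ in every entry, and each has $1-f_{d'}(z^d)=1$. In the variables $y$, the coefficients of $f_{d'}$ add up to

$$m+\sum\nolimits_s\phi_s(d'_s)\le m(j+1),\qquad\phi_s(q):=\begin{cases}q+1,&q<a_s,\\m,&q=a_s.\end{cases}$$

Each $\phi_s$ is strictly increasing, since $a_s<m$. Therefore $f_d\ge1$ alone has the largest normalized violation, and this violation is at least $1/(m(j+1))$. By Lemma 2(b), it is the next cut. Induction on $v(d)$ completes the proof. □

With $j=m-1$ and $S=2m-2$, Theorem 10 gives $2^{m-1}$ iterations. A feasibility tolerance below $1/m^2$ does not shorten the run. Moreover, the master value reaches a fraction $\theta$ of the optimum only after $\theta(2^{m-1}-1)$ cuts. For the values $m=38$ and $S=20$ used in the experiments of [1], taking $k=10$ gives an instance with $5^7\cdot4^3=5{,}000{,}000$ iterations.

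Together, the two families cover all quantile levels $1/2\le k/S<1$.

**Corollary 11.** *Let $m\ge2$, $j\ge1$ and $S\ge2j$. With $a:=\min\{m-1,j\}$ and $b:=\max\{m-1,j\}$,*

$$\big(1+\lfloor b/a\rfloor\big)^a\le W(m,S,j)\le m\,e^a(1+b/a)^a.$$

*In particular, (5) holds.*

*Proof.* If $j\le m-1$, apply Theorem 10 with all $a_s\ge\lfloor(m-1)/j\rfloor$.

If $j>m-1$, use the first family with $h_1=j$ and $h_2=\dots=h_m=h:=\lfloor j/(m-1)\rfloor$. Condition (8) holds, since $(m-1)h\le j$. The elements of $T$ correspond to the nonzero vectors $(\alpha_2,\dots,\alpha_m)\in\{0,\dots,h\}^{m-1}$. Theorem 9 therefore gives $(h+1)^{m-1}$ iterations.

The upper bound follows from Theorem 6 and

$$\binom{m+j}{m-1}=\frac{m+j}{j+1}\binom{a+b}{a}\le m\,e^a(1+b/a)^a.$$

To obtain (5), note that $1+\lfloor x\rfloor\ge\sqrt{1+x}$ for $x\ge1$, that $m\le1+b\le(1+b/a)^a$, and that $1+b/a\ge2$. □

The samples in both families are in special position, but the lower bounds do not depend on this.

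**Corollary 12.** *Fix an instance of either family, and let $N^*$ be its number of iterations. After any sufficiently small perturbation of the samples, every run of Algorithm 1 takes at least $N^*$ iterations.*

*Proof.* Take any sequence of perturbations tending to zero, with one run for each. The perturbed functions $\gamma$ converge uniformly on $\Delta$. We show by induction on $t<N^*$ that the runs eventually continue past iteration $t$, and that their iterates and weight vectors converge to the unperturbed $y^t$ and $\nu^t$.

Assume this for all earlier iterations. For each $\eta>0$, the point $y^t+\eta\mathbf 1$ is eventually feasible for the perturbed master problem at iteration $t$. Since $c>0$ and all feasible points are nonnegative, the perturbed optima are bounded. Every limit point is feasible for the unperturbed master problem and costs at most $c^Ty^t$. By uniqueness, the perturbed optima converge to $y^t$.

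The objectives in (3) then converge uniformly on $\Delta$. Their limit has a positive maximum and the unique maximizer $\nu^t$. Hence the perturbed runs eventually do not stop at iteration $t$, and their maximizers converge to $\nu^t$. □

The slow convergence on these examples comes from the algorithm. Membership in $Q$ can be tested, and a violated cut found, in polynomial time: $\min_\alpha f_\alpha(z)$ is computed by dynamic programming over the coordinates, and $f_d(z)$ is a sum of terms that each depend on at most one digit. The ellipsoid method [15] therefore solves both families in polynomial time.

## IV. Conclusion

We have shown that the cutting-plane algorithm of [1] converges finitely whenever its master problems attain their optima. With extreme tie-breaking, it takes at most $\binom{m+j}{m-1}-m+1$ iterations. When $S\ge mj$, this bound cannot be lowered by a single iteration: the quantile set can have the largest possible number of facets, and the algorithm can be forced to use all of them. For $S\ge2j$, we have determined the logarithm of the worst-case count up to constant factors, and exponentially long runs occur with $O(m)$ samples and an inverse-polynomial tolerance. The exact value of $W(m,S,j)$ for $S<mj$ and the expected number of iterations for random samples are not settled here.

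## References

[1] E. Brock, H. Zhang, J. Mulvaney Kemp, J. Lavaei, and S. Sojoudi, "Distributionally robust optimization for nonconvex QCQPs with stochastic constraints," in *62nd IEEE Conference on Decision and Control*, 2023.

[2] J. E. Kelley, "The cutting-plane method for solving convex programs," *Journal of the Society for Industrial and Applied Mathematics*, vol. 8, no. 4, pp. 703–712, 1960.

[3] A. Mutapcic and S. Boyd, "Cutting-set methods for robust convex optimization with pessimizing oracles," *Optimization Methods and Software*, vol. 24, no. 3, pp. 381–406, 2009.

[4] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

[5] A. H. Hamel and D. Kostner, "Cone distribution functions and quantiles for multivariate random variables," *Journal of Multivariate Analysis*, vol. 167, pp. 97–113, 2018.

[6] W. Xie and S. Ahmed, "On quantile cuts and their closure for chance constrained optimization problems," *Mathematical Programming*, vol. 172, pp. 621–646, 2018.

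[7] A. Löhne and B. Weißing, "Finite representation of quantile sets for multivariate data via vector linear programming," arXiv:2303.15600, 2023.

[8] X. Liu, K. Mosler, and P. Mozharovskyi, "Fast computation of Tukey trimmed regions and median in dimension $p>2$," *Journal of Computational and Graphical Statistics*, vol. 28, no. 3, pp. 682–697, 2019.

[9] P. K. Agarwal, M. Sharir, and E. Welzl, "Algorithms for center and Tverberg points," *ACM Transactions on Algorithms*, vol. 5, no. 1, 2008.

[10] P. Frankl, "An extremal problem for two families of sets," *European Journal of Combinatorics*, vol. 3, pp. 125–127, 1982.

[11] G. Kalai, "Intersection patterns of convex sets," *Israel Journal of Mathematics*, vol. 48, pp. 161–174, 1984.

[12] N. Alon and G. Kalai, "A simple proof of the upper bound theorem," *European Journal of Combinatorics*, vol. 6, pp. 211–214, 1985.

[13] K. L. Clarkson, "A bound on local minima of arrangements that generalizes the upper bound theorem," *Discrete & Computational Geometry*, vol. 10, pp. 427–433, 1993.

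[14] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*. Academic Press, 1972, pp. 159–175.

[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
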